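# The Price of an LD Reference Panel: Bayesian Polygenic Prediction under Arbitrary Priors and Arbitrary Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic risk scores (PRS) are usually built from the summary statistics of a genome-wide association study (GWAS) of size $N$ and a linkage disequilibrium (LD) reference panel of size $m$. Plugging the panel into the summary-statistic likelihood can produce an improper posterior, and existing repairs have no general accuracy guarantee. In this article, we bound the cost of the panel for every effect-size distribution, every LD matrix and any number of variants, in the Gaussian genotype model. When heritability is at most $H$, a score that does not use the true LD matrix asymptotically matches the Bayes-optimal score that knows it and has a GWAS of size $N/(1+2NH/m)$. The constant 2 cannot be lowered below 1. This follows from a comparison with a sharp threshold. Suppose that phenotyping the panel would give Bayes accuracy $R^2$. Then summary statistics achieve that accuracy whenever the phenotypic variance is at least $2R^2+m/N$, and this condition cannot be weakened. The method runs ordinary Bayesian regression on a synthetic cohort and combines a bounded number of posterior draws. We also derive an exact likelihood for the summary statistics that is free of the LD matrix.

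## 1 Introduction

Polygenic risk scores summarize the effects of many genetic variants on a trait. Since individual-level records are rarely shared, most scores are fitted to marginal GWAS estimates, with the correlations among variants taken from a separate reference panel. Bayesian methods do so by inserting the panel's LD matrix into a Gaussian likelihood (Vilhjálmsson et al. 2015; Zhu & Stephens 2017; Ge et al. 2019).

Dun et al. (2024) showed that this can fail badly. When the panel's LD matrix is singular, the summary statistics fall outside its column space, and heavy-tailed priors give improper posteriors. They restore propriety by projecting the summary statistics. They also find that the discarded component is informative, that they can model it only heuristically, and that accuracy depends strongly on the panel. Their work leaves a basic question open: how much of the accuracy that a prior would deliver with the true LD matrix can be recovered from a finite panel?

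Existing theory answers this for particular estimators or architectures. Li et al. (2022) obtain the minimax rate for $s$-sparse effects among $P$ variants, assuming bounded LD eigenvalues and $s\log P\ll\min(N,m)$. The noise level $1/N+h^2/m$ appears in their rate, and Frostig & Heller (2022) study the corresponding variance inflation in tests. Zhao et al. (2024) and Su et al. (2024) compute limiting risks of ridge and lasso estimators when $P$, $N$ and $m$ are proportional. To our knowledge, no earlier result compares what is attainable from a panel with the Bayes-optimal accuracy for a general prior and LD matrix.

In this article, we make three contributions. First, we derive an exact conditional likelihood that uses all of the summary statistics and does not involve the LD matrix (Theorem 1). Second, we show that summary statistics can take the place of phenotypes for the panel (Theorem 2). As a consequence, the panel costs at most a factor $1+2NH/m$ in GWAS sample size (Theorem 3). These results assume no sparsity, no independence among effects, no eigenvalue bound and no relation between $P$ and $m$. Finally, we prove that the threshold in Theorem 2 is sharp, and that Theorem 3 is sharp up to a factor of two in panel size (Theorem 4).

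## 2 Bayesian PRS Modeling with a Finite LD Reference Panel

### 2.1 Model and Two Benchmarks

Let $\beta\in\mathbb R^P$ be the effect sizes and $D$ an unknown positive definite LD matrix. Write $z=\sqrt N\beta_{\rm sum}$ for the scaled summary statistics. We observe the independent vectors
$$z\sim\mathcal N(\sqrt N D\beta,\,D),\qquad x_1,\dots,x_m\sim\mathcal N(0,D).\tag{1}$$
The law of $z$ is the population likelihood from which Dun et al. (2024) start. Section S5 treats statistics computed from an individual-level GWAS.

Put $\|w\|_D^2=w^TDw$, and let $h^2=\|\beta\|_D^2$ be the heritability. The loss $\|\hat\beta-\beta\|_D^2$ is the mean squared error in predicting a new individual's genetic value.

The analyst uses a proper prior $\pi$. The effects are drawn from a distribution $\pi_0$, which may differ from $\pi$. We compare the analyst with two oracles who know both $\pi_0$ and $D$.

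- $M_{\rm LD}(t)$ is the Bayes risk given summary statistics $\mathcal N(\sqrt tD\beta,D)$ from a GWAS of size $t$.
- $M_{\rm ind}(n,\sigma^2)$ is the Bayes risk given a *phenotyped cohort* of $n$ independent records
$$x_i\sim\mathcal N(0,D),\qquad y_i=x_i^T\beta+\sigma e_i,\qquad e_i\sim\mathcal N(0,1).\tag{2}$$

### 2.2 Exact Likelihood Free of the LD Matrix

The mismatch between the two data sources disappears if $z$ is treated as one more member of the panel. Let $S=zz^T+\sum_{i\le m}x_ix_i^T$. Let $\Psi(r)=\mathbb E e^{ru_1}$ for $u$ uniform on the unit sphere of $\mathbb R^{m+1}$, and define
$$L(\beta)=\frac{\exp(\sqrt N z^T\beta)}{\Psi\big(\sqrt{N\beta^TS\beta}\big)}.$$

**Theorem 1.** *The following hold for all $P$, $m$, $N$ and $D$.*

*(a) The conditional law of the data given $S$ does not depend on $D$. Its density relative to the case $\beta=0$ is $L(\beta)$.*

*(b) For every proper prior, $\int L\,d\pi<\infty$ almost surely. The set $\{w:L(w)\ge\alpha\int L\,d\pi\}$ contains $\beta$ with probability at least $1-\alpha$.*

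*(c) Let $\beta\sim\pi$. Let $\pi_D$ be the posterior computed with the true $D$, and let $\pi_L\propto L\pi$. Then*
$$\mathbb E\,{\rm KL}(\pi_D\|\pi_L)\le\frac{\mathbb E(Nh^2)^2}{2(m+1)}.$$

The proof, in Section S1, uses two classical devices: conditioning away a nuisance parameter (Lehmann & Romano 2005) and mixture confidence sets (Robbins 1970). Part (c) recovers the whole posterior when $m\gg(Nh^2)^2$. The rest of the article concerns prediction from much smaller panels.

### 2.3 Synthetic Cohort from Summary Statistics and Reference Genotypes

Let $z_1$ be a summary statistic with sample size $N_1$, and let $X$ hold $n$ panel genotypes as rows. Fix $k>0$, draw $\eta\sim\mathcal N(0,I_n)$, and set $c=\sqrt{k/N_1}\,\eta$. When $\|c\|\le1$, form
$$X^*=cz_1^T+(I_n-cc^T)^{1/2}X.\tag{3}$$
Given $\eta$, the rows $x_i^*$ are independent $\mathcal N(\sqrt k\,\eta_iD\beta,D)$ vectors, as a computation of means and covariances shows. Mixing Gaussian rows of unknown covariance in this way is studied by Dharamshi et al. (2024). Turning a Gaussian mean shift into a regression goes back to Fisher (1936).

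For constants $q$ and $b$, attach the synthetic phenotypes
$$y_i^*=(\sqrt k\,q+1/\sqrt k)\,\eta_i+b\,\zeta_i,\tag{4}$$
where the $\zeta_i$ are fresh standard normal variables. The residual $\tilde R(w)=y^*-x^{*T}w$ of one synthetic record is a centered Gaussian process in $w$. Write $f(w)=\sqrt k\,(q-\beta^TDw)$. Then
$$\begin{aligned}\mathbb E\,\tilde R(w)\tilde R(w')&=\{k^{-1/2}+f(w)\}\{k^{-1/2}+f(w')\}+b^2+w^TDw'\\&=s^2+(\beta-w)^TD(\beta-w')+f(w)f(w'),\end{aligned}\tag{5}$$
where $s^2=b^2+1/k+2q-h^2$.

Identity (5) is the basis of our main results. Without its last term, it is the residual covariance of a real phenotyped individual with noise variance $s^2$. The last term vanishes on the slice $\beta^TDw=q$. Elsewhere it acts as one extra covariate, which can improve the fit by no more than deleting one record would. So if a real cohort's posterior has appreciable mass near that slice, the synthetic cohort has nearly the same marginal likelihood.

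## 3 Methods

The procedure takes a prior $\pi$, a heritability bound $H$, a noise variance $\sigma^2$ and a ratio $k\le N/m$. Its tuning constants are $\varepsilon\in(0,1/4)$, $\delta\in(0,1]$ and $J\ge2$. Put $n=\lfloor(1-\varepsilon)m\rfloor$ and $n_0=\lfloor(1-2\varepsilon)m\rfloor$.

1. **Split.** Form
$$z_1=\sqrt{1-\varepsilon/2}\,z+\sqrt{\varepsilon/2}\,x_m,\qquad z_2=\sqrt{\varepsilon/2}\,z-\sqrt{1-\varepsilon/2}\,x_m.$$
These are independent summary statistics of sizes $N_1=(1-\varepsilon/2)N$ and $N_2=\varepsilon N/2$.

2. **Synthesize.** Apply (3) to $z_1$ and $x_1,\dots,x_n$. If $\|c\|>1$, return $\hat\beta=0$.

3. **Sample.** For each $q\in\delta\mathbb Z\cap[-H-1,H]$ and $b^2\in\delta\mathbb Z\cap[0,\sigma^2+3H+3]$, form the phenotypes (4). Then repeat the following $J$ times: pick $i$ uniformly from $\{n_0,\dots,n-1\}$ and draw from
$$\tilde\pi_i(dw)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_{j\le i}(y_j^*-x_j^{*T}w)^2\Big\}\,\pi(dw).\tag{6}$$

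4. **Combine.** Let $V$ be the span of all the draws, and let $\hat D_2$ be the average of $x_ix_i^T$ over $n<i<m$. Return
$$\hat\beta=\arg\min_{w\in V}\big\{w^T\hat D_2w-2w^Tz_2/\sqrt{N_2}\big\}.$$

The likelihood in (6) is bounded, so the posterior is always proper and no projection is needed. Any sampler for individual-level Bayesian regression can be used in Step 3. Step 1 is an exact version of summary-statistic splitting (Zhao et al. 2021; Su et al. 2025), and Step 4 is stacking (Breiman 1996).

## 4 Performance against the Benchmarks

### 4.1 Benchmark against Individual-Level Data

Let $w$ be a draw from the posterior under $\pi_0$, given a phenotyped cohort (2) of size $n$. The overlap $\beta^TDw$ has mean $R^2=\mathbb Eh^2-M_{\rm ind}(n,\sigma^2)$, the genetic variance explained by that cohort's optimal score.

**Theorem 2.** *Fix $H,\sigma^2,k>0$ and $\varepsilon\in(0,1/4)$. There are $\delta$, $J$ and $m_0$, depending only on these four numbers, with the following property. Let $m\ge m_0$ and $N\ge km$. For every $P$, $\pi$ and $D$, and every $\pi_0\le e^{\delta m}\pi$ supported on $\{h^2\le H\}$,*
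$$\mathbb E\|\hat\beta-\beta\|_D^2\le M_{\rm ind}(n_0,\sigma^2)+\varepsilon+2H\,\mathbb P\big(\sigma^2+h^2<2\beta^TDw+1/k\big).$$

The proof is in Section S2. It combines (5) with three borrowed ideas: restricting a posterior to a fixed overlap (Franz & Parisi 1995), averaging posteriors over sample sizes (Barron 1987), and reading estimation error from entropy increments (Reeves & Pfister 2019).

Take $k=N/m$. When the heritability and the overlap concentrate, the last term is negligible throughout the interior of the region
$$\sigma^2+h^2\ \ge\ 2R^2+m/N.\tag{7}$$
In this region, the summary statistics are as useful as phenotypes for the panel. For example, one may take $\sigma^2=m/N$ if the resulting cohort explains less than half of the heritability. The panel then performs as though each member's genetic value had been measured $N/m$ times with unit noise variance.

### 4.2 Benchmark against the True LD Matrix

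With $\sigma^2=H+1/k$, the last term of Theorem 2 is zero for every $\pi_0$, because $2\beta^TDw\le h^2+H$. This gives a guarantee that needs no concentration and holds for every ratio of $N$ to $m$. Define
$$N_*=\frac{N}{1+2NH/m}.$$

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. The procedure can be tuned from $(\varepsilon,H,N,m)$ alone, using at most $C_\varepsilon$ posterior draws, so that*
$$\mathbb E\big[\|\hat\beta-\beta\|_D^2\,1\{h^2\le H\}\big]\le M_{\rm LD}\big((1-\varepsilon)N_*\big)+\varepsilon H$$
*for every $P$, $D$, $\pi$ and $\pi_0$ such that $N_*H\ge C_\varepsilon\{1+{\rm KL}(\pi_0\|\pi)\}$.*

The proof is in Section S3. A panel with $m\gg NH\gg1$ therefore costs a vanishing fraction of the GWAS sample, however rank-deficient it is. The Kullback–Leibler allowance gives adaptation. If $\pi$ mixes $K$ priors with equal weights, such as bridge priors over a grid of exponents and scales, the bound holds for each of them once $N_*H\ge C_\varepsilon(1+\log K)$.

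For block-diagonal LD and effects independent across blocks, the theorem applies blockwise and the risks add. The relevant $H$ is then the heritability of one block. As an illustration, Dun et al. (2024) use $N=287{,}285$, a panel of 489 and 1,703 blocks. A heritability of 0.25 spread evenly gives $N_*/N\approx0.85$, while blocks 3.7 times larger give $0.61$. This agrees in direction with their finding that small panels favor small blocks, although our constants are too large to certify these sample sizes.

### 4.3 Sharpness

The next result shows that the cost is real even for nearly uncorrelated variants.

**Theorem 4.** *Fix $k,q,\sigma^2>0$, $r\ge0$ and $\tau\in(0,1)$, and let $N=km$. There are priors $\pi_m$ and sets $\mathcal D_m$ of LD matrices, with eigenvalues $1+O(\tau^{1/4})$, such that the following hold for $\beta\sim\pi_m$ as $m\to\infty$.*

*(a) Uniformly over $\mathcal D_m$, we have $h^2=q+r+\tau+o_P(1)$, and $|\beta^TDw-q|\le\tau+o_P(1)$ for cohorts of size $O(m)$. For each fixed $\theta>0$, both*
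$$M_{\rm LD}(\theta m)\quad\text{and}\quad M_{\rm ind}\big(\lfloor\theta(\sigma^2+r+\tau)m\rfloor,\sigma^2\big)$$
*are at most $r+\tau/(1+\theta)+o(1)$.*

*(b) For any estimators based on (1), there are $D\in\mathcal D_m$ under which*
$$\|\hat\beta-\beta\|_D^2\ge r+\frac{\tau}{1+\theta_*}-o_P(1),\qquad\frac1{\theta_*}=\frac1k+\frac q{1+\sqrt\tau}.$$

The proof is in Section S4. To apply it, take any values $0<R^2\le h^2$ that violate (7), and set $q=R^2$ and $r=h^2-R^2$. Then $\sigma^2+r<1/k+q$. For small $\tau$ and $\varepsilon$, the value $\theta=(1-2\varepsilon)/(\sigma^2+r+\tau)$ exceeds $\theta_*$, so every estimator falls short of the cohort by a fixed amount. Conditioning $\pi_m$ on a heritability bound of probability $1-o(1)$ does not affect this. Hence (7) cannot be relaxed at any point.

Next take $r=0$ and $H=q+2\tau$. For any $c<1$ and small $\tau$, we have $1/(1/k+cH)>\theta_*$. Hence Theorem 3 becomes false if the 2 in $N_*$ is replaced by $c$.

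## 5 Discussion

The rank deficiency that breaks the plug-in likelihood is not itself an obstacle to prediction. The cost of a panel is controlled by $NH/m$, whatever the prior, the LD matrix and the number of variants. One can achieve this by changing the data given to a Bayesian regression, with no constraint on its prior.

Several limitations remain. We assume Gaussian genotypes from a single population. Step 3 requires a posterior sampler, whose cost depends on the prior. The constants are not optimized, and we have not run numerical studies. Finally, although (7) is sharp, we locate the best universal constant in $N_*$ only within $[1,2]$. We conjecture that it equals 1.

# Supplementary Material

## S1 Proof of Theorem 1

Let $Y$ be the matrix with rows $z,x_1,\dots,x_m$, so that $S=Y^TY$. Write $\mathbb P_0$ for its law when $\beta=0$. This law is invariant under $Y\mapsto OY$ for orthogonal $O$, and $S$ determines the orbit of $Y$. Given $S$, therefore, $Y$ is uniform on its orbit under $\mathbb P_0$, whatever $D$ is.

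The density of model (1) relative to $\mathbb P_0$ is $\exp(\sqrt Nz^T\beta-Nh^2/2)$. The orbit average of $\exp(\sqrt Nz^T\beta)$ is $\Psi(\sqrt N\|Y\beta\|)$. Dividing the density by its orbit average proves (a).

By (a), $\mathbb E_0\int L\,d\pi=1$. Since $\mathbb P_\beta\ll\mathbb P_0$, the integral is finite almost surely. Also $\mathbb E_\beta\{\int L\,d\pi/L(\beta)\}=1$, so Markov's inequality completes (b).

For (c), compare the true joint law of $(\beta,Y)$ with the probability measure $\pi(d\beta)L(\beta)\,d\mathbb P_0$. Their posteriors are $\pi_D$ and $\pi_L$. By the chain rule,
$$\mathbb E\,{\rm KL}(\pi_D\|\pi_L)\le\mathbb E\big\{\log\Psi\big(\sqrt{N\beta^TS\beta}\big)-Nh^2/2\big\}.$$
The even moments of $u_1$ are at most those of $\mathcal N(0,1/(m+1))$, so $\log\Psi(r)\le r^2/(2m+2)$. Substituting $\mathbb E(\beta^TS\beta\mid\beta)=(m+1)h^2+Nh^4$ finishes the proof. ∎

## S2 Proof of Theorem 2

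The procedure is equivariant under multiplying genotypes and summary statistics by $D^{-1/2}$ and effects by $D^{1/2}$. We may therefore take $D=I$ in the analysis, transforming both priors accordingly.

Throughout, $C$ denotes a constant depending only on $H$, $\sigma^2$ and $k$. Terms $o(1)$ vanish as $m\to\infty$ with $\varepsilon,\delta,J$ fixed, uniformly in $P$, $N\ge km$, the priors and $\|\beta\|^2\le H$. Expectations are conditional on $\beta$ unless stated otherwise.

Step 2 fails with probability at most $\mathbb P\{\chi_n^2>(1-\varepsilon/2)m\}=o(1)$, and the loss is then at most $H$. We may thus treat the synthetic records as exactly independent, with residuals $\tilde R_j$ obeying (5). Write $R_j(w)=y_j-x_j^Tw$ for the residuals of a phenotyped cohort (2). Put
$$\ell_i(w)=\exp\Big\{-\sum_{j\le i}\frac{R_j(w)^2}{2\sigma^2}\Big\},\qquad\tilde\ell_i(w)=\exp\Big\{-\sum_{j\le i}\frac{\tilde R_j(w)^2}{2\sigma^2}\Big\}.$$

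We first establish five lemmas.

**Lemma S1.** *There is $\rho\ge\sqrt H$, depending only on $H,\sigma^2,k$, with the following property. At each grid point, with probability $1-o(1)$, every $\tilde\pi_i$ with $n_0\le i\le n$ puts mass at most $e^{-m}$ outside $B=\{w:\|w\|\le\rho\}$.*

*Proof.* On the support of $\pi_0$ we have ${\rm Var}\,\tilde R(w)\le C$. Since $\pi\ge e^{-m}\pi_0$, Jensen's inequality gives
$$\int\tilde\ell_n\,d\pi\ge\exp\Big\{-m-\sum_{j\le n}\int\frac{\tilde R_j^2}{2\sigma^2}\,d\pi_0\Big\}.$$
By Chebyshev's inequality, this is at least $e^{-C_1m}$ with probability $1-o(1)$, for some $C_1=C_1(H,\sigma^2,k)$.

The first line of (5) gives ${\rm Var}\,\tilde R(w)\ge\|w\|^2$. Hence
$$\mathbb E\int_{B^c}\tilde\ell_{n_0}\,d\pi\le(1+\rho^2/\sigma^2)^{-n_0/2}.$$
As $n_0\ge m/3$ for large $m$, we can choose $\rho$ to make this at most $e^{-(C_1+2)m}$. Now apply Markov's inequality and note that $\tilde\ell_i$ decreases in $i$. ∎

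**Lemma S2.** *Let $\nu$ be a nonzero finite measure on $B$. Let $W_i=\int\ell_i\,d\nu$ for all $i$, or $W_i=\int\tilde\ell_i\,d\nu$ for all $i$. Then $\mathbb E\log^2(W_i/W_{i+1})\le C$ and ${\rm Var}\log W_i\le Ci$.*

*Proof.* Delete one record. By Jensen's inequality, the logarithm increases by an amount between $0$ and $(2\sigma^2)^{-1}$ times that record's squared residual, averaged over the posterior based on the other records. This posterior is independent of the deleted record, and residuals have bounded fourth moments on $B$. This proves the first claim.

The second follows from the Efron–Stein inequality, ${\rm Var}\,T\le\sum_j\mathbb E(T-T_j)^2$, where $T_j$ is any function that omits record $j$. ∎

Define
$$Z_i=\int_B\ell_i\,d\pi,\qquad\tilde Z_i=\int_B\tilde\ell_i\,d\pi,\qquad Z^0=\int\ell_n\,d\pi_0,$$
$$\kappa(\beta)=\frac{\mathbb E\log Z_{n_0}-\mathbb E\log Z^0}{n-n_0}.$$
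By Jensen's inequality both expectations lie in $[-Cm,0]$, so $|\kappa|\le C/\varepsilon$. Note that $\kappa$ involves only the phenotyped cohort.

Call $\beta$ *compatible* if $\mathbb P(2\beta^Tw\le\sigma^2+h^2-1/k\mid\beta)\ge1/2$. For such $\beta$, the pigeonhole principle gives a grid value $q$ such that $2q\le\sigma^2+h^2-1/k$ and
$$\mathbb P(w\in A\mid\beta)\ge p:=\frac{\delta}{4H+4},\qquad A=\{w:q\le\beta^Tw<q+\delta\}.$$
Let $b^2$ be the nonnegative number $\sigma^2+h^2-2q-1/k$ rounded up to the grid. Then $\sigma^2\le s^2\le\sigma^2+\delta$. For each compatible $\beta$, we work from now on at this grid point, which does not depend on the data.

**Lemma S3.** *For compatible $\beta$,*
$$\mathbb E\log\tilde Z_{n_0}-\mathbb E\log\tilde Z_n\le(n-n_0)\kappa(\beta)+C\delta m+o(m).$$

*Proof.* Put $F(w)=(f(w),\sqrt{s^2-\sigma^2})^T$. By (5), the residuals of $i$ synthetic records have the same law, jointly in $w$, as
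$$\mathbf R(w)+\Xi F(w).$$
Here $\mathbf R=(R_1,\dots,R_i)^T$, and $\Xi$ is an independent $i\times2$ standard Gaussian matrix.

*Upper bound at $n_0$.* Let $O$ be an $(n_0-2)\times n_0$ matrix, determined by $\Xi$, with orthonormal rows and $O\Xi=0$. For every $w$,
$$\|\mathbf R(w)+\Xi F(w)\|\ge\|O\mathbf R(w)\|.$$
The process $O\mathbf R$ has the law of the residuals of $n_0-2$ phenotyped records. With Lemma S2, this gives
$$\mathbb E\log\tilde Z_{n_0}\le\mathbb E\log Z_{n_0-2}\le\mathbb E\log Z_{n_0}+C.\tag{S1}$$

*Lower bound at $n$.* Let $Z^A=\int_A\ell_n\,d\pi_0$, and let $\langle\cdot\rangle$ denote averaging under $1_A\ell_n\,d\pi_0/Z^A$. Since $\pi\ge e^{-\delta m}\pi_0$, Jensen's inequality gives
$$\log\tilde Z_n\ge-\delta m+\log Z^A-\frac{\big\langle\|\mathbf R+\Xi F\|^2-\|\mathbf R\|^2\big\rangle}{2\sigma^2}.$$
The average $\langle\cdot\rangle$ does not involve $\Xi$, and $\|F\|^2\le k\delta^2+\delta$ on $A$. Taking expectations,
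$$\mathbb E\log\tilde Z_n\ge\mathbb E\log Z^A-C\delta m.\tag{S2}$$

Finally, $Z^A/Z^0\le1$ has mean at least $p$, so it is at least $p/2$ with probability at least $p/2$. Its logarithm has variance at most $Cm$ by Lemma S2. Chebyshev's inequality then forces
$$\mathbb E\log Z^A-\mathbb E\log Z^0\ge\log(p/2)-C\sqrt{m/p}=-o(m).$$
Combining this with (S1) and (S2) proves the lemma. ∎

For a probability measure $\nu$ on $B$, define the predictive loss on a fresh synthetic record by
$$\Lambda(\nu)=-\mathbb E\log\int e^{-\tilde R(w)^2/2\sigma^2}\,\nu(dw).$$
This is convex in $\nu$. Also put $\phi(a)=\frac12+\frac12\log(1+a/\sigma^2)$.

**Lemma S4.** *(a) If $\nu$ is supported in a subspace $V$, then $\Lambda(\nu)\ge\phi({\rm dist}^2(\beta,V))$.*

*(b) If $\nu^{(J)}$ is the empirical measure of $J$ independent draws from $\nu$, then $\mathbb E|\Lambda(\nu^{(J)})-\Lambda(\nu)|\le C/\log J$.*

*Proof.* (a) The function $(2\pi\sigma^2)^{-1/2}\int e^{-(y^*-x^{*T}w)^2/2\sigma^2}\,d\nu$ is a density in $y^*$. It depends on $x^*$ only through its projection onto $V$. Its expected negative logarithm is therefore at least the conditional entropy of $y^*$ given that projection.

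Since $(x^*,y^*)$ is centered Gaussian, this entropy is $\frac12\log(2\pi ev)$ with $v=\min_{w\in V}\mathbb E\tilde R(w)^2$. By (5), $v\ge\sigma^2+{\rm dist}^2(\beta,V)$.

(b) Let $U$ and $U_J$ be the integrals inside $\Lambda(\nu)$ and $\Lambda(\nu^{(J)})$. The integrand lies in $(0,1]$, so $\mathbb E|U-U_J|\le J^{-1/2}$. By Jensen's inequality, $\mathbb E\log^2U$ and $\mathbb E\log^2U_J$ are at most $C$. Truncating both logarithms at $-T$ gives
$$\mathbb E|\log U-\log U_J|\le e^TJ^{-1/2}+2C/T.$$
Take $T=\frac14\log J$. ∎

Partition $\{h^2\le H\}$ into cells according to the pair $(\lfloor m\kappa(\beta)\rfloor,\lfloor mh^2\rfloor)$. There are at most $Cm^2/\varepsilon$ cells. Call a cell $G$ *large* if $\pi_0(G)\ge m^{-3}$, so that the other cells have total mass $o(1)$.

Let $M_G\le H$ be the Bayes risk from $n_0$ phenotyped records under the prior $\pi_0(\cdot\mid G)$. Revealing the cell cannot increase the Bayes risk, so
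$$\sum_G\pi_0(G)M_G\le M_{\rm ind}(n_0,\sigma^2).\tag{S3}$$

**Lemma S5.** *If $\beta$ lies in a large cell $G$, then $\kappa(\beta)\le\phi(M_G)+o(1)$.*

*Proof.* In this proof let $\beta\sim\pi_0(\cdot\mid G)$, and write $\mathbb E_G$ for the corresponding expectation. Let $p_i$ be the density of $(y_1,\dots,y_i)$ given the genotypes, and let $\mathcal H_i=-\mathbb E_G\log p_i$.

The function $(2\pi\sigma^2)^{-n_0/2}Z_{n_0}$ integrates to at most one over the phenotypes, so its expected logarithm is at most $-\mathcal H_{n_0}$. Also $(2\pi\sigma^2)^{-n/2}Z^0\ge\pi_0(G)p_n$. Therefore
$$(n-n_0)\,\mathbb E_G\kappa\le\mathcal H_n-\mathcal H_{n_0}-\frac{n-n_0}2\log(2\pi\sigma^2)+3\log m.$$

For $i\ge n_0$, predict $y_{i+1}$ using the posterior mean from the first $n_0$ records. The mean squared error is $\sigma^2+M_G$. Since the Gaussian maximizes entropy for a given second moment,
$$\mathcal H_{i+1}-\mathcal H_i\le\tfrac12\log\{2\pi e(\sigma^2+M_G)\}.$$
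Thus $\mathbb E_G\kappa\le\phi(M_G)+o(1)$. The function $\kappa$ varies by at most $1/m$ on $G$, and the claim follows. ∎

*Proof of Theorem 2.* Fix a compatible $\beta$ in a large cell $G$. Let $\nu_i$ be $\tilde\pi_i$ conditioned on $B$, and let $\bar\nu$ be the average of $\nu_{n_0},\dots,\nu_{n-1}$.

Given the first $i$ records, $\log(\tilde Z_i/\tilde Z_{i+1})$ has mean $\Lambda(\nu_i)$. By Lemma S2 and orthogonality of martingale differences, $\sum_{i=n_0}^{n-1}\Lambda(\nu_i)$ is within $C\sqrt m$ of $\log(\tilde Z_{n_0}/\tilde Z_n)$ in $L^2$. By the same lemma, the latter is within $C\sqrt m$ of its mean. Convexity of $\Lambda$ and Lemmas S3 and S5 now give
$$\mathbb E\{\Lambda(\bar\nu)-\phi(M_G)\}_+\le C\delta/\varepsilon+o(1).$$

By Lemma S1, the $J$ draws at our grid point can be coupled to agree with independent draws from $\bar\nu$, with probability $1-o(1)$. These draws lie in $V$. Apply Lemma S4, noting that ${\rm dist}^2(\beta,V)\le H$ and that $\phi'$ is bounded below on $[0,H]$:
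$$\mathbb E\{{\rm dist}^2(\beta,V)-M_G\}_+\le C\delta/\varepsilon+C/\log J+o(1).\tag{S4}$$

It remains to analyze Step 4, which we do for any $\beta$ with $h^2\le H$. Let $\beta_V$ be the projection of $\beta$ onto $V$, so that
$$\|\hat\beta-\beta\|^2={\rm dist}^2(\beta,V)+\|\hat\beta-\beta_V\|^2.$$
The dimension $j$ of $V$ is bounded independently of $m$, and $V$ is independent of $(z_2,\hat D_2)$. In an orthonormal basis of $V$,
$$\hat\beta=m_2W^{-1}(\beta_V+g/\sqrt{N_2}),$$
where $m_2=m-1-n$, $W$ is a standard $j\times j$ Wishart matrix with $m_2$ degrees of freedom, and $g$ is an independent standard normal vector. The inverse Wishart moments are
$$\mathbb EW^{-1}=\frac{I}{m_2-j-1},\qquad\mathbb EW^{-2}=\frac{(m_2-1)I}{(m_2-j)(m_2-j-1)(m_2-j-3)}.$$
They give
$$\mathbb E\|\hat\beta-\beta_V\|^2=o(1).\tag{S5}$$

Now average over $\pi_0$. By Markov's inequality, incompatible $\beta$ have mass at most $2\,\mathbb P(\sigma^2+h^2<2\beta^Tw+1/k)$. For these $\beta$, and for those outside the large cells, use ${\rm dist}^2(\beta,V)\le H$. For the rest, use (S3) and (S4). Choose $\delta$ and $J$ so that $C\delta/\varepsilon+C/\log J\le\varepsilon/2$, and then take $m_0$ large. ∎

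## S3 Proof of Theorem 3

Replacing $(\beta,N)$ by $(\beta/\sqrt H,NH)$, we may assume $H=1$. We again take $D=I$ in the analysis. Run the procedure with $\lambda=\varepsilon/20$ in place of $\varepsilon$.

*Choice of tuning constants.* If $N/m<\lambda$, first discard panel members so that $m=\lfloor N/\lambda\rfloor$. The value $N_*$ still refers to the original panel. Let $k$ be the largest element not exceeding $N/m$ of the finite set
$$\{\lambda(1+\lambda)^j:j\ge0\}\cap[\lambda,1/\lambda],$$
and set $\sigma^2=1+1/k$. If nothing was discarded, then $(2+1/k)/m\le(1+\lambda)/N_*$. Otherwise $m/(2+1/k)\ge(1-\lambda)N/(1+2\lambda)$. In both cases,
$$\frac m{\sigma^2+1}\ge(1-3\lambda)N_*.\tag{S6}$$
In particular $m\ge N_*$. Only finitely many values of $k$ occur, so $\delta$, $J$ and $m_0$ can be chosen to depend on $\varepsilon$ alone.

*Reduction to a dominated distribution.* Let
$$E=\{h^2\le1\}\cap\{\log(d\pi_0/d\pi)\le\delta m/2\}.$$
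The positive part of this logarithm has $\pi_0$-mean at most ${\rm KL}(\pi_0\|\pi)+1$. For large $C_\varepsilon$, the second condition therefore fails with probability at most $\lambda$.

By (S5), the risk at any $\beta$ with $h^2\le1$ is at most $1+o(1)$. The theorem is thus immediate if $\pi_0(E)<\lambda$. Otherwise $\pi_0(\cdot\mid E)\le e^{\delta m}\pi$ for large $m$, and Section S2 applies to this distribution. Every $\beta$ is compatible, because $2\beta^Tw\le h^2+1$. From (S4) and (S5), with the cells intersected with $E$,
$$\mathbb E\big[\|\hat\beta-\beta\|^21\{h^2\le1\}\big]\le\sum_G\pi_0(G)M_G+2\lambda+o(1).\tag{S7}$$

*From a cohort to a GWAS with known LD.* Put $t=(1-\lambda)n_0/(\sigma^2+1)$. We show that, within a cell, $n_0$ phenotyped records $(X,y)$ can simulate $\mathcal N(\sqrt t\beta,I)$.

The cell determines a number $\hat v$ within $1/m$ of $v=\sigma^2+h^2$. Given $y$,
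$$u=X^Ty/\|y\|\sim\mathcal N\big(\|y\|\beta/v,\ I-\beta\beta^T/v\big).$$
Draw $a\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I)$, and set $T=\hat v\sqrt t\,(1+a/\sqrt{n_0})/\|y\|$. Then $T^2=tv/n_0+o_P(1)$, so $T^2\le1$ with probability $1-o(1)$. On that event, given $(y,a)$, the vector $Tu+\sqrt{1-T^2}\,g$ has law
$$\mathcal N\big((\hat v/v)\sqrt t\,(1+a/\sqrt{n_0})\beta,\ I-T^2\beta\beta^T/v\big).$$
Compare this with
$$\mathcal N\big(\sqrt t\,(1+a/\sqrt{n_0})\beta,\ I-(t/n_0)\beta\beta^T\big).$$
The two laws differ only along $\beta$. In that direction, their means and variances differ by $o_P(1)$, and the variances are bounded away from zero. Their total variation distance is therefore $o_P(1)$. Averaging the second law over $a$ gives exactly $\mathcal N(\sqrt t\beta,I)$.

Bayes estimators under $\pi_0(\cdot\mid G)$ have loss at most 4. Hence $M_G$ is at most $o(1)$ plus the Bayes risk under $\pi_0(\cdot\mid G)$ from a GWAS of size $t$ with known LD. Summing over the disjoint cells,
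$$\sum_G\pi_0(G)M_G\le M_{\rm LD}(t)+o(1).$$
By (S6), $t\ge(1-\varepsilon)N_*$ for large $m$. Since $M_{\rm LD}$ is nonincreasing, (S7) proves the theorem. ∎

## S4 Proof of Theorem 4

Let $d=\lfloor\tau m\rfloor$, and use three groups of variants of sizes $1$, $d$ and $m^2$. For $\gamma\in\mathbb R^d$, let $D_\gamma$ be the covariance of
$$x=(g_0,\ \gamma g_0+g_1,\ g_2),$$
where $g_0,g_1,g_2$ are independent and standard normal. Set $\mathcal D_m=\{D_\gamma:\|\gamma\|^2\le2\sqrt\tau\}$. The eigenvalues of $D_\gamma$ lie between $(1+\|\gamma\|)^{-2}$ and $(1+\|\gamma\|)^2$.

Under $\pi_m$, let $\beta=(\sqrt q,u,v)$ with independent $u\sim\mathcal N(0,I_d/m)$ and $v\sim\mathcal N(0,rI_{m^2}/m^2)$. For any vector $(a_0,a_1,a_2)$,
$$\|(a_0,a_1,a_2)\|_{D_\gamma}^2=(a_0+\gamma^Ta_1)^2+\|a_1\|^2+\|a_2\|^2.\tag{S8}$$

*Part (a).* Since $\gamma^Tu=o_P(1)$, the limit of $h^2$ follows from (S8). A posterior draw $w=(\sqrt q,u',v')$ has law $\pi_m$ given the cohort's genotypes. So $\gamma^Tu'=o_P(1)$ and $|u^Tu'|\le\tau+o_P(1)$.

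The cohort sees $v$ only through a subspace of dimension $O(m)$. The projections of $v$ and $v'$ onto that subspace are $o_P(1)$, and their remaining parts are independent. Thus $v^Tv'=o_P(1)$, which proves the claim about the overlap.

We bound each oracle's risk by exhibiting an unbiased estimator $\bar u$ of $u$. The oracles know $\gamma$. Write the three groups of a summary statistic as $z^{(0)},z^{(1)},z^{(2)}$. With fresh standard normal $g_0,g_1,g_2$,
$$\begin{aligned}z^{(0)}&=\sqrt N(\sqrt q+\gamma^Tu)+g_0,\\z^{(1)}&=\gamma z^{(0)}+\sqrt Nu+g_1,\\z^{(2)}&=\sqrt Nv+g_2.\end{aligned}\tag{S9}$$
For a GWAS of size $\theta m$, take $\bar u=(z^{(1)}-\gamma z^{(0)})/\sqrt{\theta m}$.

For the cohort, let $\bar u$ be the sample average of $(x^{(1)}-\gamma x^{(0)})(y-\sqrt q\,x^{(0)})$. Given $\beta$, each summand has mean $u$ and covariance
$$\{\sigma^2+(\gamma^Tu)^2+\|u\|^2+\|v\|^2\}I_d+uu^T.$$

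In both cases, averaging over the prior, $\bar u-u$ has second-moment matrix $\{1+o(1)\}I_d/(\theta m)$. By (S8), the estimator $(\sqrt q,\ \theta\bar u/(1+\theta),\ 0)$ has risk $r+\tau/(1+\theta)+o(1)$.

*Part (b).* Draw $\gamma\sim\mathcal N(0,I_d/(m\sqrt\tau))$ independently of $\beta$. Then $D_\gamma\in\mathcal D_m$ with probability $1-o(1)$. Let $\mathbb P$ be the joint law of the parameters and the data. Let $\mathbb P'$ be the same law with $\gamma^Tu$ deleted from the first line of (S9). Then
$${\rm KL}(\mathbb P\|\mathbb P')=\tfrac N2\,\mathbb E(\gamma^Tu)^2\le k/2.$$

Under $\mathbb P'$, the model is linear and Gaussian given $z^{(0)}$ and the panel's first coordinates. Let $S_0\sim\chi_m^2$ be the sum of squares of those coordinates. The panel leaves each coordinate of $\gamma$ with variance $1/(S_0+m\sqrt\tau)$. The posterior of $u$ is therefore an isotropic Gaussian with precision
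$$m+\frac N{1+(z^{(0)})^2/(S_0+m\sqrt\tau)}=m\{1+\theta_*+o_P(1)\}.$$
The posterior of $v$ is an isotropic Gaussian with total variance $r/(1+Nr/m^2)\to r$.

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. Hence (S8) and the law of large numbers show that, under $\mathbb P'$, every estimator satisfies
$$\|\hat\beta-\beta\|_{D_\gamma}^2\ge r+\tau/(1+\theta_*)-o_P(1).$$
For any event $A$, we have $\mathbb P(A)\le\{{\rm KL}(\mathbb P\|\mathbb P')+\log2\}/\log\{1/\mathbb P'(A)\}$. The same lower bound thus holds under $\mathbb P$. Since it holds on average over $\gamma$, it holds along some sequence with $D_\gamma\in\mathcal D_m$. ∎

## S5 Summary Statistics from an Individual-Level GWAS

Theorems 2 and 3 remain valid when $H\le1$ and $z$ is computed from $N$ Gaussian records with unit phenotypic variance. After standardizing the phenotype, $z=X^Ty/\|y\|$. Conditioning on $y$ gives
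$$z=\chi_ND\beta+g,\qquad g\sim\mathcal N(0,\ D-D\beta\beta^TD),$$
with $g$ independent of $\chi_N$. Model (1) has the same form with $\mathcal N(\sqrt N,1)$ in place of $\chi_N$.

The ratio of these two scalar densities is proportional to $r^{N-1}e^{-\sqrt Nr}$ on $r>0$. It is largest at $r=(N-1)/\sqrt N$, which is within 1 of $\sqrt N$. Since the $\chi_N$ densities are uniformly bounded, the ratio is bounded by an absolute constant.

The proofs use the law of $z$ only to establish (S4) and (S5). Both bound the expectation of a nonnegative quantity at fixed $\beta$, so they persist up to that constant. Decreasing $\delta$ and increasing $J$ and $m_0$ absorbs it. ∎
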